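\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Estimating Global SHAP Importance Without Learning the SHAP Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean absolute SHAP of a feature is a standard summary of its importance. It is a non-smooth functional of an unknown function, the SHAP curve, and existing confidence intervals for it need both a margin condition and a very accurate estimate of that curve. Classical minimax theory suggests that little more is possible, because the $L^1$ norm of a smooth function is only logarithmically easier to estimate than the function itself.

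We show that this changes when a feature interacts with many others and the feature distribution is known. If the interactions have $N$ free parameters and light tails, the minimax rate for the mean absolute SHAP is $N^{1/4}/\sqrt n$, with no margin condition. This is the rate at which one can detect that the feature matters at all, whereas the curve is learned only at rate $\sqrt{N/n}$. When each interaction involves up to $k$ other features out of $d$, which may be independent or correlated Gaussian, the whole distribution of SHAP values is consistently estimable exactly when $n/d^{k/2}\to\infty$. Learning the curve requires $n/d^k\to\infty$. We also determine the rate for non-parametric pairwise interactions up to logarithms. The main tool is a variance bound for de-biased U-statistics of very high order. It also disproves a conjecture of Lee, Kong, Pacchiano, Muthukumar and Brunskill on estimating the value of an optimal policy.
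\end{abstract}

\section{Introduction}

Shapley additive explanations (SHAP) \cite{LL} divide a prediction among the features that produced it. Applied to the regression $\mu_0(x):=\E[Y\mid X=x]$ of an outcome on $d$ features, they describe the data generating process. The \emph{SHAP curve} of a feature $a\in[d]$ is $\phi:=\Phi\mu_0$, where
\[
\Phi\mu(x):=\E_{S,X'}\big[\mu(x_{S\cup a},X'_{-(S\cup a)})-\mu(x_S,X'_{-S})\big].
\]
Here $X'$ is a fresh draw of the features, and $S$ is the set of features preceding $a$ in a uniformly random ordering. Practitioners seldom inspect the $d$-variate function $\phi$. They plot the distribution $\nu$ of $\phi(X)$, and they rank features by $\theta_p:=\E|\phi(X)|^p$, most often with $p=1$.

Whitehouse, Sawarni and Syrgkanis \cite{WSS} constructed confidence intervals for $\theta_p$. They estimate $\phi$, smooth the map $u\mapsto|u|^p$ if $p<2$, and remove the first-order bias. For $p<2$ this needs a margin condition on $\phi(X)$ near zero. It also needs a very good estimate of $\phi$. For example, if $p=1$ and $\phi(X)$ has a bounded density, the $L^2$ error must be $o_\P(n^{-3/8})$. With $N$ unrestricted parameters, that means $n\gg N^4$.

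Must one learn the curve in order to measure its size? For the mean squared SHAP the answer is no, since quadratic functionals can be estimated without bias. For the mean absolute SHAP, classical theory points the other way \cite{LNS,CL}. In this paper we show that with many interacting features the answer is again no: about $\sqrt N$ observations suffice.

\subsection{Our Contributions}

\begin{enumerate}
\item In Section~\ref{sec:debias}, we de-bias a smoothed functional to very high order. The error of a plug-in estimate is set by the variance of the estimated curve at one point. The error of our estimator is set by its covariance at two \emph{independent} points, which can be polynomially smaller.
\item In Section~\ref{sec:minimax}, we prove that the minimax rate for $\theta_p$ is $(\sqrt N/n)^{p/2}+n^{-1/2}$ for all $1\le p\le2$ in light-tailed models with $N$ parameters. This gives finite-sample intervals for $\theta_1$ that need no margin condition and remain valid for irrelevant features.
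\item In Section~\ref{sec:policy}, we estimate the optimal value of a $d$-dimensional linear contextual bandit to accuracy $\eta$ from $O(\sqrt d/\eta^2)$ samples. The previous bound was exponential in $1/\eta$, and this was conjectured to be necessary \cite{Lee}.
\item In Section~\ref{sec:beyond}, we prove the threshold $d^{k/2}$ for interactions of every order, although moments need not determine $\nu$ there. We also obtain a new minimax exponent for non-parametric pairwise interactions.
\end{enumerate}

These results concern sample complexity, and we do not claim that the estimators are fast to compute. Unlike \cite{WSS}, we take the law of $X$ to be known, as in model-X inference \cite{CFJL}. For general $k$ our dependence on the accuracy is polynomial, but we do not obtain the optimal exponent.

\subsection{Related Work}

Miftachov, Keilbar and H\"ardle \cite{MKH} estimate Shapley curves by kernel smoothing. Williamson and Feng \cite{WF} and Gnasso \cite{Gna} study inference on Shapley decompositions of predictiveness. Karakulev and Singh \cite{KS} compare variance-based Shapley importance with prediction under a known input law, and find that the former can be logarithmically harder. None of these works concerns $\theta_1$ or $\nu$.

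Estimating a non-smooth functional through an unbiased estimate of a polynomial approximation is due to Lepski, Nemirovski and Spokoiny \cite{LNS}, with sharp results in \cite{CL,HJM}. Higher-order U-statistic corrections were developed by Robins et al.\ \cite{RLTV}. Zhou, Li and Zhang \cite{ZLZ} combine corrections of growing order with kernel smoothing. For non-smooth functionals, the gain over plug-in estimation in this literature is logarithmic.

In linear regression, $N^{1/4}/\sqrt n$ is the detection rate for dense signals \cite{ITV}, and the signal strength can be estimated at that rate when the design is known \cite{Dic,VG,KV}. Kong, Valiant and Brunskill \cite{KVB} extend this to optimal policy values with Gaussian contexts, where the target is a function of means and covariances. The closest work to ours is that of Lee et al.\ \cite{Lee}, who treat sub-Gaussian contexts. They use the same type of U-statistic as we do and bound its variance one monomial at a time, which costs a factor exponential in the degree. We expand the whole polynomial around the true curve, so that only its derivatives enter.

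\section{Background}
\label{sec:back}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_j$ for the $L^j$ norm. Functions of $x$ or $(x,x')$ are evaluated at independent draws $X,X'\sim P_X$, and $\E_X$ integrates over $X$ with the data fixed. The distance $W_1$ between laws on $\R$ is the $L^1$ distance between their distribution functions. It bounds the difference between the means of any $1$-Lipschitz function. We put $(n)_j:=n!/(n-j)!$. Constants $c,C>0$, including those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $B,k,K,s,\delta$ introduced below.

\paragraph{Data Generating Process and Assumptions}
We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$. Fix a known law $P_X$ and an $N$-dimensional space $\calM$ of functions. Let $\calP$ be the set of laws with $X\sim P_X$, $\E Y^4\le1$, and
\[
\mu_0(x)=g(x_{-a})+h(x)\quad\text{for some }h\in\calM .
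\]
The function $g$ is arbitrary, so only the terms involving feature $a$ are modeled. Note that $\phi=\Phi h$. Write $\wt h:=h-\E[h\mid X_{-a}]$. We use the following conditions.
\begin{itemize}
\item[(A1)] $0<\|h\|_4\le B\|\wt h\|_2$ for every non-zero $h\in\calM$.
\item[(A2)] $\|h\|_2\le B\|\Phi h\|_1$ for every $h\in\calM$.
\end{itemize}
Condition (A1) combines a moment bound with overlap for the single feature $a$. Condition (A2) is needed only for lower bounds. Under (A1), choose a basis $h_1,\dots,h_N$ of $\calM$ for which the $\wt h_l$ are orthonormal, and set
\begin{equation}
\label{eq:pseudo}
e(x):=(\Phi h_l(x))_{l\le N},\qquad \zeta_i:=Y_i\,(\wt h_l(X_i))_{l\le N},\qquad \xi_i(x):=\langle\zeta_i,e(x)\rangle .
\end{equation}
Then $\E\zeta_i$ is the coefficient vector of $h$, and it has norm at most one. By Cauchy--Schwarz, $\Sigma:=\Cov(\zeta_i)\preceq4B^2I$. Thus the $\xi_i$ are i.i.d.\ random functions with mean $\phi$. We call such functions \emph{pseudo-curves}. Their covariance kernel is
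\[
\Gamma(x,x'):=\Cov(\xi_i(x),\xi_i(x'))=e(x)^\top\Sigma\,e(x').
\]
Our last condition says that SHAP curves have light tails.
\begin{itemize}
\item[(A3)] $\|\langle u,e\rangle\|_j\le Bj|u|$ for all $u\in\R^N$ and $j\ge1$, and $\E[|e|^2\one\{|e|>B\sqrt N\}]\le B$.
\end{itemize}

\paragraph{Three Interaction Models}
Fix $1\le k<d$. In the last two models, $N\asymp d^k$.
\begin{itemize}
\item[$\mathsf P$:] \emph{Pairwise interactions, dependent features.} The feature $X_a$ is binary, with $1/B\le\P(X_a=1\mid X_{-a})\le1-1/B$, and $\calM=\{x_a\ell(x_{-a}):\ell\in\mathcal L\}$. Here $\mathcal L$ is a space of additive functions whose non-zero members satisfy $0<\|\ell\|_j\le B\sqrt j\|\ell\|_2$ for all $j\ge1$.
\item[$\mathsf I_k$:] \emph{Independent features.} Each feature $b$ has a non-empty dictionary of at most $B$ centered orthonormal functions $\chi_{b,l}(x_b)$, bounded by $B$. A \emph{polynomial of degree $r$} is a linear combination of products of at most $r$ dictionary functions of distinct features. The space $\calM$ is spanned by the products that involve $a$ and at most $k$ other features.
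\item[$\mathsf G_k$:] \emph{Correlated Gaussian features.} The vector $X$ is centered, non-degenerate and Gaussian, with unit variances and $\Var(X_a\mid X_{-a})\ge1/B$. The space $\calM$ consists of all $x_a\ell(x_{-a})$ with $\ell$ multilinear of degree at most $k$.
\end{itemize}
Model $\mathsf G_k$ allows arbitrary correlation among the other features. In particular, the likelihood ratios used in \cite{WSS} need not be square integrable. We prove the following in Appendix~\ref{app:back}.

\begin{prop}
\label{prop:models}
After enlarging $B$, the following hold.
\begin{enumerate}
\item[(a)] Models $\mathsf P$, $\mathsf I_1$ and $\mathsf I_2$ satisfy (A1)--(A3).
\item[(b)] Models $\mathsf I_k$ and $\mathsf G_k$ satisfy (A1) and $\|\Gamma\|_2\lesssim d^{k/2}$. In each, $\calM$ has a subspace of dimension at least $cd^k$ on which (A2) holds and $\|\Phi h\|_2\lesssim\|h\|_2$.
\end{enumerate}
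\end{prop}

\section{Inference on Non-Smooth Functionals of SHAP}
\label{sec:main}

The plug-in estimate of $\theta_1$ is $\E_X|\bar\xi(X)|$, where $\bar\xi$ is the average pseudo-curve. The noise in $\bar\xi(x)$ has variance $\Gamma(x,x)/n$, typically of order $N/n$, and the absolute value turns this noise into bias. At two independent points, the covariance is only of order $\sqrt N/n$. If the bias at each point can be removed, integration over $X$ should therefore remove most of the noise. This section makes that idea precise. Proofs are in Appendix~\ref{app:main}.

\subsection{De-Biasing to High Order}
\label{sec:debias}

In this subsection $\xi_1,\dots,\xi_n$ are any i.i.d.\ square-integrable random elements of a finite-dimensional space of $\R^K$-valued functions, each of which has all moments under $P_X$. Their mean is $\phi$, and $\Gamma(x,x')$ is their $K\times K$ covariance kernel. Any polynomial of degree $m\le n$ on this space can be written as $Q(f)=\sum_{j\le m}Q_j(f,\dots,f)$ with $Q_j$ symmetric and multilinear. An unbiased estimate of $Q(\phi)$ is
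\[
U_nQ:=\sum_{j=0}^m\frac1{(n)_j}\sum_{i_1,\dots,i_j\text{ distinct}}Q_j(\xi_{i_1},\dots,\xi_{i_j}).
\]
Fix a real, even Schwartz function $\kappa$ on $\R^K$ with integral one, whose Fourier transform is supported in the ball of radius $1/2$. Given a target $\E F(\phi(X))$ and a frequency $\omega>0$, define
\begin{equation}
\label{eq:smooth}
G(u):=\int F(u-v/\omega)\kappa(v)\,dv .
\end{equation}
Let $q$ be the Taylor polynomial of $G$ of degree $m$ at zero. Our estimator is $\wh T(F):=U_nQ$, where $Q(f):=\E_Xq(f(X))$.

\begin{theorem}
\label{thm:general}
Let $n\ge4$ and $1\le D\le\Lambda\le n$. Suppose that $|\phi|\le D$ and
\begin{equation}
\label{eq:kernel}
\|\Gamma(X,X')\|_j\le j\Lambda\qquad\text{for all real }j\ge1 .
\end{equation}
Put $\epsilon:=\sqrt{\Lambda/n}$, $m:=\lfloor n/2\rfloor$ and $\omega:=1/(20\epsilon\sqrt L)$, where $L=1$ in (a) and (b), and $L=\log n$ in (c) and (d).
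\begin{enumerate}
\item[(a)] If $F:\R^K\to\R$ is $1$-Lipschitz, then $\|\wh T(F)-\E F(\phi(X))\|_2\lesssim\epsilon$. The same is true for any degree $m\in[8\omega D,n/2]$.
\item[(b)] Let $K=1$, $1\le p\le2$ and $\wh\theta_p:=\wh T(|\cdot|^p)$. Suppose $\|\phi\|_2\le B$, and $\Var(\E_X[\gamma\xi_1])\le B\|\gamma\|_2^2$ for all $\gamma$. Then $\|\wh\theta_p-\theta_p\|_2\lesssim\epsilon^p+n^{-1/2}$.
\item[(c)] In the setting of (b), suppose also that $\P(|\phi(X)|\le t)\le Bt^\delta$ for all $t>0$, where $0<\delta\le2-p$. Along any sequence with $\sqrt n\,\epsilon^{p+\delta}\log^2n\to0$,
\[
\sqrt n(\wh\theta_p-\theta_p)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\E_X[\gamma_p\xi_i]-p\theta_p\big\}+o_\P(1),\qquad\gamma_p:=p\,\mathrm{sgn}(\phi)|\phi|^{p-1}.
\]
\item[(d)] If $K=1$, some estimator $\wh\nu$ satisfies $\E W_1(\wh\nu,\nu)\lesssim\epsilon\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

\begin{remark}
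Condition \eqref{eq:kernel} explains the contrast with classical theory. If $X$ is uniform on $N$ cells that are estimated separately, then $\Gamma(x,x')=N\one\{x=x'\}$ and $\Lambda\asymp N/\log N$. This recovers the logarithmic gain of \cite{LNS,CL}. For delocalized interactions, $\Lambda\asymp\sqrt N$. The theorem also tolerates misspecification: if the mean of the pseudo-curves differs from the true curve, their $L^1$ distance is added to the bounds in (a) and (d).
\end{remark}

\subsection{Minimax Rates}
\label{sec:minimax}

\begin{theorem}
\label{thm:minimax}
Assume (A1)--(A3), and let $\epsilon_n:=\min\{1,N^{1/4}/\sqrt n\}$. For all $n,N\ge1$ and $1\le p\le2$,
\begin{align*}
\inf_{\wh\theta}\sup_{\calP}\E|\wh\theta-\theta_p|&\asymp\epsilon_n^p+n^{-1/2},\\
\epsilon_n\lesssim\inf_{\wh\nu}\sup_{\calP}\E W_1(\wh\nu,\nu)&\lesssim\epsilon_n\sqrt{1+\log n},\\
\inf_{\wh\phi}\sup_{\calP}\E\,\E_X|\wh\phi-\phi|&\asymp\min\{1,\sqrt{N/n}\}.
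\end{align*}
\end{theorem}

The lower bound $\epsilon_n$ comes from testing against an irrelevant feature. Measuring the mean absolute SHAP thus costs, up to a constant, no more than detecting that it is non-zero.

\begin{remark}
By Markov's inequality, $\wh\theta_1\pm C\epsilon_n/\alpha$ has coverage at least $1-\alpha$ for every $n$ and every law in $\calP$, including those with $\phi=0$. If $\phi(X)$ has a bounded density in $\mathsf I_1$ or $\mathsf I_2$, Theorem~\ref{thm:general}(c) gives an asymptotically linear estimate of $\theta_1$ as soon as $N=o(n/\log^4n)$. The nuisance condition of \cite{WSS} corresponds to $N=o(n^{1/4})$. Their result, however, allows an unknown $P_X$ and an atom at zero, and part (c) does not.
\end{remark}

\subsection{The Value of an Optimal Policy}
\label{sec:policy}

Consider a contextual bandit with $K$ actions. In context $X$, action $b$ has mean reward $\langle\vartheta,\varphi_b(X)\rangle$, where the maps $\varphi_b$ into $\R^d$ are known. The optimal value is $V^*:=\E\max_b\langle\vartheta,\varphi_b(X)\rangle$. Lee et al.\ \cite[Section 3.2]{Lee} estimate $V^*$ to accuracy $\eta$ from $2^{O(1/\eta)}\sqrt d$ samples for fixed $K$, and conjecture that the exponential factor cannot be removed. The hypotheses below follow from theirs.

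\begin{cor}
\label{cor:bandit}
Suppose $\|\langle u,\varphi_b\rangle\|_j\le B\sqrt j|u|$ for all $u$, $b$ and $j\ge1$, and $K^{-1}\sum_b\E\varphi_b\varphi_b^\top\succeq I/B$. Suppose that mean rewards lie in $[-1,1]$ and conditional reward variances are at most $B$. For $0<\eta\le1$, the value $V^*$ can be estimated with root mean squared error $\eta$ from $C\sqrt d/\eta^2$ rounds with uniformly random actions. The estimator uses the context distribution only through the joint moments of the $\varphi_b(X)$ of order at most $C/\eta$.
\end{cor}

Hence the conjecture is false. For fixed $K$, the bound matches the lower bound of \cite{KVB} for Gaussian contexts.

\section{Higher-Order and Non-Parametric Interactions}
\label{sec:beyond}

We now treat two settings that (A3) does not cover. Proofs are in Appendix~\ref{app:beyond}.

\subsection{Interactions of Any Order}

For $k\ge3$, SHAP curves can have heavy tails, and no polynomial in $\phi$ need approximate $|\phi|$ well. Even the cube of a Gaussian variable is not determined by its moments \cite{Berg}.

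We get around this by adding auxiliary variables. Write $\phi(X)$ as a martingale, with quadratic variation $Q_1$. Then $\sqrt{Q_1}$ is the norm of a vector-valued martingale, with quadratic variation $Q_2$, and so on. Each level is sub-Gaussian where the next is bounded, and each $Q_i$ is a quadratic form in the unknown coefficients. A polynomial in $(\phi,Q_1,\dots,Q_k)$ can therefore cut off the tails and still be estimated without bias. A similar hierarchy underlies the concentration inequality of Kim and Vu \cite{KimVu}, and Kane \cite{Kane} uses cutoffs built from derivative norms.

\begin{prop}
\label{prop:poly}
Let $X$ be as in $\mathsf I_k$ or $\mathsf G_k$. Suppose the pseudo-curves are polynomials of degree at most $k+1$, with $\|\phi\|_2\le1$ and $\|\Gamma\|_2\le\Lambda$ for some $\Lambda\ge1$. If $0<\eta\le1/2$ and $n\ge\eta^{-C}\Lambda$, some estimator satisfies $\E W_1(\wh\nu,\nu)\le\eta$.
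\end{prop}

\begin{theorem}
\label{thm:order}
In model $\mathsf I_k$ or $\mathsf G_k$, consider the laws in $\calP$ with $\theta_2\le1$, and let $0<\eta\le c$.
\begin{enumerate}
\item[(a)] If $n\ge\eta^{-C}d^{k/2}$, then $\nu$ can be estimated in $W_1$ with worst-case expected error at most $\eta$. Hence so can $\theta_1$.
\item[(b)] Worst-case expected error $\eta$ requires $n\gtrsim d^{k/2}/\eta^2$ for $\theta_1$, and $n\gtrsim d^k/\eta^2$ for the curve $\phi$ in $L^1$.
\end{enumerate}
\end{theorem}

The restriction $\theta_2\le1$ is automatic in $\mathsf I_k$. In $\mathsf G_k$, SHAP extrapolates away from the data and can amplify some directions by a power of $d$. These directions are few enough that the threshold does not move.

\subsection{Non-Parametric Pairwise Interactions}

Let $X$ be uniform on $[0,1]^d$ with $d\ge2$, and let $s>0$. Let $\calP_s$ consist of the laws with $\|Y\|_j\le2\sqrt j$ for all $j\ge1$ and
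\[
\mu_0(x)=g(x_{-a})+f_a(x_a)+\sum_{b\ne a}f_b(x_a,x_b),\qquad\sum_{b=1}^d\|f_b\|_{C^s}^2\le1 .
\]
Here $C^s$ is the H\"older norm, and each $f_b$ integrates to zero in each of its arguments. The SHAP curve is $\phi=f_a+\frac12\sum_{b\ne a}f_b$.

\begin{theorem}
\label{thm:nonpar}
Let $\rho_n:=\max\{(\sqrt d/n)^{2s/(4s+3)},\,n^{-s/(2s+2)}\}$. For $n\ge\max\{C,\sqrt d\}$,
\[
\rho_n(\log n)^{-2s-3/2}\lesssim\inf_{\wh\theta}\sup_{\calP_s}\E|\wh\theta-\theta_1|\lesssim\rho_n\sqrt{\log n}.
\]
\end{theorem}

The usual bias--variance bound for a series estimate of the curve is $(d/n)^{s/(2s+2)}$. For $\theta_1$, up to logarithms, the number of features has no effect until it exceeds $n^{1/(2s+2)}$.

\section{Conclusion}

We showed that the mean absolute SHAP, and the whole distribution of SHAP values, can be estimated from roughly the square root of the sample size needed to learn the SHAP curve. The reason is that estimation errors at different points are nearly uncorrelated when a feature interacts with many others.

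Three questions remain open. The first is whether the exponent of $1/\eta$ in Theorem~\ref{thm:order}(a) can be lowered to two, as it can in $\mathsf I_1$ and $\mathsf I_2$. Our proof gives an exponent that is exponential in $k$. The second is how much unlabeled data can replace knowledge of $P_X$. The third is whether the rate in Theorem~\ref{thm:minimax} can be attained in polynomial time.

\appendix

\section{Proofs from Section~\ref{sec:back}}
\label{app:back}

We use hypercontractivity \cite[Chapters 9--11]{OD}. If $f$ is a polynomial of degree $r$ in the sense of $\mathsf I_k$, or a sum of Gaussian chaoses of order at most $r$, then
\begin{equation}
\label{eq:hyper}
\|f\|_j\le(Cj)^{r/2}\|f\|_2\qquad(j\ge2).
\end{equation}
Minkowski's inequality extends this to Hilbert-valued $f$. We also use the consequence $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$ of H\"older's inequality.

\begin{proof}[Proof of Proposition~\ref{prop:models}]
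\emph{Model $\mathsf P$.} For $h=x_a\ell$, the bound on $\P(X_a=1\mid X_{-a})$ gives $\|\wt h\|_2\asymp\|\ell\|_2$, and (A1) follows. Each other feature belongs to $S$ with probability $1/2$, so additivity gives
\[
2\Phi h(x)=(x_a-\E X_a)(\ell(x_{-a})+\E\ell)-\Cov(X_a,\ell).
\]
Hence $\|\Phi h\|_j\lesssim\sqrt j\|\ell\|_2$, that is, $e(X)$ is sub-Gaussian. A net argument gives $\P(|e|>C\sqrt N+t)\le\exp(-ct^2)$, and (A3) follows. Taking the variance given $X_{-a}$ shows that $\|\Phi h\|_2\gtrsim\|\ell+\E\ell\|_2\ge\|\ell\|_2$, which yields (A2).

\emph{Model $\mathsf I_k$.} Here $\wt h=h$, and $\Phi$ divides a product of $r$ dictionary functions by $r$. So (A1) and (A2) follow from \eqref{eq:hyper}, and $|e|\lesssim\sqrt N$. Factoring out the boundedly many bounded functions $\chi_{a,l}$ gives $\|\langle u,e\rangle\|_j\lesssim j^{k/2}|u|$. This proves (A3) for $k\le2$. With $M:=\E ee^\top$, in any model satisfying (A1) we have
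\begin{equation}
\label{eq:schatten}
\|\Gamma\|_2^2=\tr(\Sigma M\Sigma M)\lesssim\tr(M^2).
\end{equation}
Since $M\preceq I$ here, part (b) follows.

\emph{Model $\mathsf G_k$.} The residual $X_a-\E[X_a\mid X_{-a}]$ is independent of $X_{-a}$. Hence $\|\wt h\|_2\asymp\|\ell\|_2$, and \eqref{eq:hyper} gives (A1). The set $S$ can be drawn by choosing $t$ uniformly in $[0,1]$ and keeping each other feature with probability $t$ \cite{Owen}. By multilinearity,
\[
\Phi h(x)=\int_0^1\E\big[(x_a-X_a')\,\ell(tx_{-a}+(1-t)X'_{-a})\big]\,dt .
\]
Make a linear change of variables that turns $X_{-a}$ into a standard Gaussian vector $Z$. Put $v:=\E[X_aZ]$, so $|v|\le1$, and put $T_t\ell(z):=\E\ell(tz+(1-t)Z)$. Gaussian integration by parts gives
\[
\Phi h=\int_0^1\big\{x_aT_t\ell-(1-t)T_t\partial_v\ell\big\}\,dt .
\]
Applying $T_t$ to $\exp(\langle y,z\rangle-|y|^2/2)$ shows that $T_t=O_t\exp(-t(1-t)\Delta)$. Here $\Delta$ is the Laplacian, and $O_t$ multiplies the $j$th Hermite component by $t^j$.

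On polynomials of degree at most $k$, we have $\|\Delta\ell\|_2\le\sqrt d\,\|\nabla^2\ell\|_2\le k\sqrt d\,\|\ell\|_2$. So for $2l\le k$, the operator $\Delta^l$ has norm $O(d^{l/2})$ and rank $O(d^{k-2l})$. Its Schatten $4$-norm is therefore $O(d^{k/4})$. The maps $O_t$, $\partial_v$ and multiplication by $x_a$ have bounded norm on these polynomials. Thus $\wt h\mapsto\Phi h$ also has Schatten $4$-norm $O(d^{k/4})$. This says that $\tr(M^2)\lesssim d^k$, and \eqref{eq:schatten} gives the bound on $\Gamma$.

Finally, restrict $\ell$ to the span of the Wick products of $k$ distinct coordinates of $X_{-a}$. These are multilinear, lie in the $k$th chaos, and span a space of dimension $\binom{d-1}k$. The top Hermite component of $\int T_t\ell\,dt$ is $\ell/(k+1)$. Taking the variance given $X_{-a}$ gives $\|\Phi h\|_2\gtrsim\|\ell\|_2$, and (A2) follows from \eqref{eq:hyper}. By the Schatten bound, at least half of the singular values of $\Phi$ on this space are $O(1)$. Their singular vectors span the required subspace.
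\end{proof}

\section{Proofs from Section~\ref{sec:main}}
\label{app:main}

\subsection{The General Bound}

We begin with the Hoeffding decomposition of $U_nQ$.

\begin{lemma}
\label{lem:hoeffding}
We have $U_nQ=\sum_{j=0}^mH_j$, where
\[
H_j:=\frac1{(n)_j}\sum_{i_1<\dots<i_j}\nabla^jQ(\phi)[\xi_{i_1}-\phi,\dots,\xi_{i_j}-\phi].
\]
The $H_j$ are orthogonal, $H_0=Q(\phi)$, and
\[
\E H_j^2=\frac1{j!\,(n)_j}\,\E\big(\nabla^jQ(\phi)[\xi_1-\phi,\dots,\xi_j-\phi]\big)^2 .
\]
\end{lemma}

\begin{proof}
Substitute $\xi_i=\phi+(\xi_i-\phi)$ into $U_nQ$ and expand by multilinearity. Summands with different index sets are orthogonal, because some centered factor occurs in only one of them. Finally, $\binom nj/(n)_j^2=1/(j!\,(n)_j)$.
\end{proof}

In the rest of this subsection, assume the hypotheses of Theorem~\ref{thm:general} and let $1/r+1/L=1$. Since $8\omega D\le0.4\sqrt{n\Lambda}\le\lfloor n/2\rfloor$, the next lemma applies with $m=\lfloor n/2\rfloor$.

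\begin{lemma}
\label{lem:master}
Let $8\omega D\le m\le n/2$ and $j_0\in\{1,2\}$. Suppose $|\nabla^jG|\le A\omega^jw$ for all $j\ge j_0$, where $A>0$ and $w:\R^K\to[0,1]$. Then
\begin{gather}
|\nabla^j(q-G)(u)|\le A(2\omega)^j\mathrm e^{-m/3}\qquad(|u|\le D,\ 0\le j\le m),\label{eq:taylor}\\
\Big\|\sum_{j\ge j_0}H_j\Big\|_2\le A\big(\|w(\phi)\|_r+\mathrm e^{-m/3}\big).\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
Let $l:=m+1-j$. Taylor's theorem bounds the left side of \eqref{eq:taylor} by $A\omega^j(\omega D)^l/l!$. Moreover,
\[
(\omega D)^l/l!\le2^{-l}\mathrm e^{2\omega D}\le2^{j-m}\mathrm e^{m/4}\le2^j\mathrm e^{-m/3}.
\]
This proves \eqref{eq:taylor}. Let $A'$ be the right side of \eqref{eq:var}, so that $\|\nabla^jq(\phi)\|_r\le A'(2\omega)^j$ for $j\ge j_0$. Write the square in Lemma~\ref{lem:hoeffding} as an integral over independent $X,X'$. Independence of the $\xi_i$ gives
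\[
\E H_j^2=\frac{\E\big\langle\nabla^jq(\phi(X)),\,\Gamma(X,X')^{\otimes j}\,\nabla^jq(\phi(X'))\big\rangle}{j!\,(n)_j}
\le\frac{\|\nabla^jq(\phi)\|_r^2\,\|\Gamma\|_{jL}^j}{j!\,(n/2)^j},
\]
by H\"older's inequality. By \eqref{eq:kernel} and $j^j\le\mathrm e^jj!$, this is at most $A'^2(8\mathrm eL\Lambda\omega^2/n)^j\le A'^22^{-j}$. Summing over $j$ proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The Fourier transform of $\nabla^j\kappa$ is $(\mathrm it)^{\otimes j}\wh\kappa(t)$. On $|t|\le1/2$, its derivatives of any fixed order are bounded uniformly in $j$. Integration by parts gives
\begin{equation}
\label{eq:kappa}
|\nabla^j\kappa(v)|\le C(1+|v|)^{-K-4}\qquad\text{for all }j\ge0 .
\end{equation}
Also, $\nabla^jG(u)=\omega^j\int F(u-v/\omega)\nabla^j\kappa(v)\,dv$.

\emph{Part (a).} Subtracting $F(u)$ inside the integral gives $|G-F|\lesssim1/\omega$, and $|\nabla^jG|\lesssim\omega^{j-1}$ uniformly in $j\ge1$. Apply Lemma~\ref{lem:master} with $j_0=1$, $w=1$ and $A=C/\omega$. The bias and the standard deviation are both $O(1/\omega)$.

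\emph{Part (b).} Let $F(u)=|u|^p$, with $F'(0):=0$. Considering the cases $|y|\le|u|/2$ and $|y|>|u|/2$ gives
\[
|F(u+y)-F(u)-F'(u)y|\lesssim y^2(|u|+|y|)^{p-2}.
\]
For $y=-v/\omega$, the right side is at most $\omega^{-p}(1+|v|)^2w(u)$, where $w(u):=(1+\omega|u|)^{p-2}$. Integrating the expression inside the absolute value against $\omega^j\kappa^{(j)}(v)$ yields $G-F$ for $j=0$, $G'-F'$ for $j=1$, and $G^{(j)}$ for $j\ge2$. By \eqref{eq:kappa}, each is bounded by $C\omega^{j-p}w$. Lemma~\ref{lem:master} with $j_0=2$ now gives
\begin{align}
\|\wh\theta_p-\theta_p-H_1\|_2&\lesssim\omega^{-p}\big(\|w(\phi)\|_r+\mathrm e^{-m/3}\big),\label{eq:rem}\\
\|q'(\phi)-\gamma_p\|_2&\lesssim\omega^{1-p}\big(\|w(\phi)\|_2+\mathrm e^{-m/3}\big).\label{eq:first}
\end{align}
Here $H_1=n^{-1}\sum_i\E_X[q'(\phi)(\xi_i-\phi)]$. When $L=1$ we have $\omega\ge1/20$, so $\|q'(\phi)\|_2\lesssim1$ and $\|H_1\|_2\lesssim n^{-1/2}$. This proves (b).

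\emph{Part (c).} We have $\omega^{-p-\delta}\lesssim\epsilon^{p+\delta}\log n$, so the rate condition implies $n^{1/4}\le\omega\le\sqrt n$ eventually. Since $w(u)\le(1+\omega|u|)^{-\delta}$,
\[
\E w(\phi)\le\int_0^1\min\{1,B\omega^{-\delta}/y\}\,dy\lesssim\omega^{-\delta}\log n .
\]
With $L=\log n$, this gives $\|w(\phi)\|_r\le(\E w(\phi))^{1-1/L}\lesssim\omega^{-\delta}\log n$. Hence \eqref{eq:rem} is $o(n^{-1/2})$ and \eqref{eq:first} is $o(1)$. We may therefore replace $q'(\phi)$ by $\gamma_p$ in $H_1$. The claim follows because $\E[\gamma_p\phi]=p\theta_p$.

\emph{Part (d).} Take $F_y(u):=\one\{u\le y\}$ and $w_y(u):=(1+\omega|u-y|)^{-2}$. For $j\ge1$, the smoothed function has derivatives $G_y^{(j)}(u)=-\omega^j\kappa^{(j-1)}(\omega(u-y))$. So \eqref{eq:kappa} gives $|G_y^{(j)}|\lesssim\omega^jw_y$ and $|G_y-F_y|\lesssim w_y$. By Lemma~\ref{lem:master} and H\"older's inequality in $y$,
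\begin{align*}
\E\int_{-D}^D|\wh T(F_y)-\nu((-\infty,y])|\,dy&\lesssim\int_{-D}^D(\E w_y(\phi))^{1/r}dy+D\mathrm e^{-m/3}\\
&\le(2D)^{1/L}(2/\omega)^{1/r}+D\mathrm e^{-m/3}.
\end{align*}
This is $O(1/\omega)$, because $8\omega D\le m\le n$. Let $\wh\nu$ be a law on $[-D,D]$ whose distribution function is closest in $L^1$, up to $1/n$, to $y\mapsto\wh T(F_y)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
Let $\Sigma_0:=K^{-1}\sum_b\E\varphi_b\varphi_b^\top$, and let $A_i$ be the action in round $i$. The vectors $\zeta_i:=\Sigma_0^{-1}\varphi_{A_i}(X_i)Y_i$ have mean $\vartheta$ and covariance $\Sigma\preceq(1+B)\Sigma_0^{-1}\preceq CI$. Put $\xi_i(x):=(\langle\zeta_i,\varphi_b(x)\rangle)_{b\le K}$. For $j\ge2$, conditioning on $X'$ and then using Minkowski's inequality gives
\[
\|\varphi_b(X)^\top\Sigma\varphi_{b'}(X')\|_j\le B\sqrt j\,\|\Sigma\varphi_{b'}(X')\|_j\le B^2j|\Sigma|\lesssim j\sqrt d .
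\]
Apply Theorem~\ref{thm:general}(a) with $F=\max$, $D=\sqrt K$, $\Lambda=C\sqrt d$ and $m=\lceil8\omega D\rceil$. For $n=\lceil C'\sqrt d/\eta^2\rceil$ with $C'$ large, the error is at most $\eta$ and $m\lesssim1/\eta$.
\end{proof}

\subsection{Minimax Rates}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} By (A3), $\|\phi\|_2\le2B$. So the zero estimate suffices if $n\le C\sqrt N$. For the curve, use $\bar\xi$ if $n\ge N$ and zero otherwise.

For $n>C\sqrt N$, let $\mathcal A:=\{x:|e(x)|\le B\sqrt N\}$. The pseudo-curves $\xi_i\one_{\mathcal A}$ have mean $\phi\one_{\mathcal A}$, which is bounded by $B\sqrt N$. Conditioning on $X'$ and using (A3) shows that their kernel satisfies \eqref{eq:kernel} with $\Lambda=C\sqrt N$. The variance condition in Theorem~\ref{thm:general}(b) holds because $|\E[\gamma\one_{\mathcal A}e]|\le2B\|\gamma\|_2$. Parts (b) and (d) therefore estimate the $p$th absolute moment and the law of $\phi\one_{\mathcal A}$ at the stated rates.

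On the complement, (A3) gives $\E\,\E_X[(\bar\xi-\phi)^2\one_{\mathcal A^c}]\lesssim1/n$. So plug-in estimates of the $p$th absolute moment and the law of $\phi\one_{\mathcal A^c}$ have expected error $O(n^{-1/2})$. The two moments sum to $\theta_p$, and the two laws sum to $\nu+\delta_0$. Add the estimates. For $\nu$, subtract $\delta_0$ and pass to a nearly closest probability law.

\emph{Lower bounds.} These use only (A1) and (A2). Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis of $\calM$ in $L^2(P_X)$. Let $P_h$ be the law with $Y\mid X\sim\mathcal N(h(X),1/16)$. It belongs to $\calP$ when $\|h\|_2\le c$.

Draw $h=\tau N^{-1/2}\langle Z,\psi\rangle$, where $Z\sim\mathcal N(0,I_N)$ and $\tau:=c_0\epsilon_n$. We compare this with the null law under which
\[
Y\mid X\sim\mathcal N\big(0,\,1/16+\tau^2|\psi(X)|^2/N\big).
\]
The null has $\phi=0$. Its fourth moment is the prior average of that under $P_h$, so it lies in $\calP$ for small $c_0$.

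Given $X_1,\dots,X_n$, the outcome vector is centered Gaussian under both the null and the mixture. The covariances are $V\succeq I/16$ and $V+O$, where $O$ has zero diagonal and off-diagonal entries $\tau^2\langle\psi(X_i),\psi(X_l)\rangle/N$. Put $E:=V^{-1/2}OV^{-1/2}$. If $|E|\le1/2$, the Kullback--Leibler divergence is at most $|E|^2/2$. By Pinsker's inequality, the total variation distance is thus always at most $2|E|\le32|O|$. Since $\E|O|^2\le n^2\tau^4/N\le c_0^4$, the unconditional distance is at most $1/20$ for small $c_0$.

By the Paley--Zygmund and Markov inequalities, the event $\{1/10\le|Z|^2/N\le10\}$ has probability at least $1/6$. On this event $P_h\in\calP$, and (A2) gives $\theta_p\ge\theta_1^p\ge t:=(\tau/4B)^p$. Take any estimator. Either $\wh\theta>t/2$ has null probability at least $1/20$, or, under the mixture, this event and $\{\wh\theta\le t/2\}$ occur together with probability at least $1/6-1/10$. In both cases the worst-case risk is at least $c\epsilon_n^p$. The case $p=1$ gives the bound for $\nu$.

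For the term $n^{-1/2}$, compare $h=c_0\psi_1$ with $(1+n^{-1/2})h$. The divergence between the samples is $8c_0^2$, while the values of $\theta_p$ differ by at least $cn^{-1/2}$.

For the curve, take $h_z:=\tau N^{-1/2}\langle z,\psi\rangle$ for $z\in\{\pm1\}^N$, now with $\tau:=c_0\min\{1,\sqrt{N/n}\}$. Neighboring sign vectors give divergence at most $32c_0^2$. By Assouad's lemma, every estimate of $z$ has worst-case expected Hamming error at least $N/4$. If $z,z'$ differ in a fraction $u$ of coordinates, (A2) gives $\|\Phi h_z-\Phi h_{z'}\|_1\ge2\tau\sqrt u/B\ge2\tau u/B$. Rounding $\wh\phi$ to the nearest $\Phi h_z$ completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:beyond}}
\label{app:beyond}

\subsection{Interactions of Any Order}

Let $f$ be a polynomial with values in a separable Hilbert space. In $\mathsf I_k$, group its terms by their last feature:
\[
f=\E f+\sum_{b,l}f_{b,l}(X_1,\dots,X_{b-1})\,\chi_{b,l}(X_b),\qquad\sD f:=(f_{b,l})_{b,l}.
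\]
In $\mathsf G_k$, realize $X$ as a linear image of a $d$-dimensional Brownian motion at time one, and call any finite sum of Wiener chaoses a polynomial. Let $\sD f$ be the integrand in the It\^o representation of $f$, viewed as a random square-integrable function on $[0,1]\times[d]$. In both cases $\sD$ is linear, $\sD f$ is a Hilbert-valued polynomial of lower degree, and $\|\sD f\|_2=\|f-\E f\|_2$. The following standard bound uses the argument of Pinelis \cite{Pin}.

\begin{lemma}
\label{lem:martingale}
For $t,b>0$, we have $\P(|f-\E f|\ge t,\ |\sD f|\le b)\le2\exp(-ct^2/b^2)$.
\end{lemma}

\begin{proof}
The function $\Psi(x):=\cosh(\lambda|x|)$ has Hessian at most $\lambda^2\Psi(x)I$, and $\Psi(x+y)\le\Psi(x)\mathrm e^{\lambda|y|}$. If $y$ is centered and $|y|\le\sigma$, Taylor's theorem gives
\[
\E\Psi(x+y)\le\Psi(x)(\mathrm e^{\lambda\sigma}-\lambda\sigma)\le\Psi(x)\mathrm e^{\lambda^2\sigma^2}.
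\]
Let $M$ be the martingale ending at $f-\E f$, and let $V$ be the running sum of squares ending at $|\sD f|^2$. In $\mathsf I_k$, each squared increment of $M$ is at most $B^3$ times the corresponding predictable increment of $V$. So $\Psi(M)\exp(-C\lambda^2V)$ is a supermartingale. In $\mathsf G_k$, the same follows from It\^o's formula. The probability is thus at most $2\exp(-\lambda t+C\lambda^2b^2)$. Optimize over $\lambda>0$.
\end{proof}

For a polynomial $\phi$ of degree at most $k+1$, put $Q_i:=|\sD^i\phi|^2$ and $\mathbf y:=(\phi,Q_1,\dots,Q_k)$.

\begin{lemma}
\label{lem:tower}
Let $F$ be $1$-Lipschitz with $F(0)=0$, and let $0<\eta\le1/2$. There is a polynomial $P$ on $\R^{k+1}$, of degree at most $\eta^{-C}$, such that whenever $\|\phi\|_2\le1$,
\[
\E|P(\mathbf y)-F(\phi)|\lesssim\eta\qquad\text{and}\qquad\sup_{z\in[0,1]^{k+1}}\|P(\mathbf y+z)\|_2\lesssim1 .
\]
\end{lemma}

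\begin{proof}
Fix $z$. Put $u_0:=\phi+z_0$, $u_i:=\sqrt{Q_i+z_i}$ for $1\le i\le k$, and $u_{k+1}:=\sqrt{Q_{k+1}}$. The last of these is a constant, at most one. Since $\|\sD^i\phi\|_2\le1$, inequality \eqref{eq:hyper} and Lemma~\ref{lem:martingale} give, for $0\le i\le k$ and $j,t\ge1$,
\begin{equation}
\label{eq:tower}
\|u_i\|_j\lesssim j^{C},\qquad\|u_i\one\{u_{i+1}\le t\}\|_j\lesssim t\sqrt j .
\end{equation}

\emph{Step 1: cutoffs.} Let $b:=1/\eta$ and $m_{-1}:=\lceil C_0b\rceil$ with $C_0$ large, and let $m_i:=m_{i-1}^6$. For $1\le i\le k$, let $V_i$ have density proportional to $(\sin(v/b)/(v/b))^{2m_{i-1}}$, and define
\[
G_i(u):=\P(|u-V_i|\le4b).
\]
This function is even, takes values in $[0,1]$, and has Fourier transform supported in $[-m_{i-1},m_{i-1}]$. Bernstein's inequality for band-limited functions gives $|G_i^{(j)}|\le m_{i-1}^j$. Because $\int(\sin v/v)^{2l}dv\gtrsim l^{-1/2}$, we have $\P(|V_i|\ge tb)\lesssim t^{1-2m_{i-1}}$ for $t\ge1$. Therefore
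\begin{equation}
\label{eq:cutoff}
1-G_i(u)\lesssim\eta\quad(|u|\le2b),\qquad G_i(u)\lesssim(2b/|u|)^{2m_{i-1}-1}\quad(|u|\ge8b).
\end{equation}
Let $G_{k+1}:=1$, and let $G_0$ be the smoothing \eqref{eq:smooth} of $F$ with $\omega=b$. Then $|G_0-F|\lesssim\eta$, and $|G_0^{(j)}|\lesssim m_{-1}^j$ for $j\ge1$. The product $\prod_{i=0}^kG_i(u_i)$ has $L^2$ norm $O(1)$. By \eqref{eq:cutoff} and Chebyshev's inequality, $\|1-G_i(u_i)\|_2\lesssim\eta$ for $i\ge1$. So at $z=0$, Cauchy--Schwarz shows that this product is within $C\eta$ of $F(\phi)$ in $L^1$.

\emph{Step 2: polynomials.} For $0\le i\le k$, let $P_i$ be the Taylor polynomial of $G_i$ of degree $m_i-1$ at zero. Split according to whether $u_{i+1}\le8b$ or $2^lb<u_{i+1}\le2^{l+1}b$ with $l\ge3$. Only the first case occurs if $i=k$. By \eqref{eq:tower} and \eqref{eq:cutoff},
\[
\|u_i^{m_i}G_{i+1}(u_{i+1})\|_4\le(Cb\sqrt{m_i})^{m_i}\Big(1+\sum_{l\ge3}2^{lm_i-(l-1)(2m_i-1)}\Big)\le(C'b\sqrt{m_i})^{m_i}.
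\]
Taylor's theorem gives $|P_i-G_i|(u)\lesssim(m_{i-1}|u|)^{m_i}/m_i!$. Hence, for large $C_0$,
\[
\|(P_i-G_i)(u_i)\,G_{i+1}(u_{i+1})\|_4\le\big(Cb\,m_{i-1}/\sqrt{m_i}\big)^{m_i}\le\mathrm e^{-m_i}.
\]
Also $|P_l(u)|\lesssim\sum_{j<m_l}(m_{l-1}|u|)^j$. The first bound in \eqref{eq:tower} and H\"older's inequality then give
\[
\Big\|\prod_{l<i}P_l(u_l)\Big\|_4\le m_{i-1}^{Cm_{i-1}}\le\mathrm e^{m_i/2}.
\]
Now use the identity
\[
\prod_{i=0}^kP_i-\prod_{i=0}^kG_i=\sum_{i=0}^k\Big(\prod_{l<i}P_l\Big)(P_i-G_i)\prod_{l>i}G_l .
\]
Since $0\le G_l\le1$ for $l\ge1$, the right side has $L^2$ norm at most $\sum_i\mathrm e^{-m_i/2}\le\eta$. For $i\ge1$ the polynomial $P_i$ is even. So $P(y):=P_0(y_0)\prod_{i=1}^kP_i(\sqrt{y_i})$ is a polynomial with the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $v_0$ be the vector of an orthonormal basis of the polynomials of degree at most $k+1$, evaluated at $X$. In these coordinates the pseudo-curves have a mean $\vartheta$ and a covariance $\Sigma$, with $|\vartheta|\le1$ and $|\Sigma|=\|\Gamma\|_2\le\Lambda$. We have $\phi=\langle\vartheta,v_0\rangle$ and $Q_i=\vartheta^\top A_i\vartheta$, where the $A_i$ are random positive semi-definite matrices. The joint law of $(v_0,A_1,\dots,A_k)$ is known.

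Take $F$ and $P$ as in Lemma~\ref{lem:tower}. Then $Q(\vartheta):=\E P(\mathbf y)$ is a known polynomial. Let $m\le\eta^{-C}$ bound the degrees of $P$ and $Q$. The estimator $U_nQ$ has bias $O(\eta)$ for $\E F(\phi)$, and it remains to bound its variance.

Markov's inequality for polynomials states that $\sup_{[0,1]}|R'|\le2m^2\sup_{[0,1]}|R|$ if $R$ has degree at most $m$. By duality it holds for $L^2$-valued $R$. Applying it repeatedly to $z\mapsto P(\mathbf y+z)$ shows that every partial derivative of $P$ of order at most $j$, evaluated at $\mathbf y$, has $L^2$ norm at most $C(2m^2)^j$.

By the chain rule, $\nabla^jQ(\vartheta)$ is a sum of at most $((k+1)j)^j$ tensors of the form $T=\E[g\bigotimes_\beta W_\beta]$. Here $g$ is one such partial derivative, and $\beta$ ranges over the blocks of a partition of $[j]$ into singletons and pairs. For a singleton, $W_\beta$ is $v_0$ or some $2A_i\vartheta$. For a pair, it is some $2A_i$. With primes denoting an independent copy,
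\begin{equation}
\label{eq:blocks}
\langle T,\Sigma^{\otimes j}T\rangle=\E\Big[gg'\prod_\beta\langle W_\beta,\Sigma^{\otimes|\beta|}W'_\beta\rangle\Big]
\le\|g\|_2^2\prod_\beta\big\|\langle W_\beta,\Sigma^{\otimes|\beta|}W'_\beta\rangle\big\|_{2j}.
\end{equation}
For $i\ge1$, put $v_i:=A_i^{1/2}Z$ with $Z$ an independent standard Gaussian vector. By \eqref{eq:hyper}, $\|\langle u,v_i\rangle\|_l\lesssim l^C|u|$ for all $u$, all $l\ge2$ and $0\le i\le k$. Conditioning on $v_i'$ and using Minkowski's inequality gives
\[
\|v_i^\top\Sigma v_i'\|_l\lesssim l^C\|\Sigma v_i'\|_l\lesssim l^{2C}\Lambda .
\]
Each inner product on the right of \eqref{eq:blocks} is the average over $Z,Z'$ of one of
\[
v_0^\top\Sigma v_0',\qquad4\langle\vartheta,v_i\rangle(v_i^\top\Sigma v_i')\langle v_i',\vartheta\rangle,\qquad4(v_i^\top\Sigma v_i')^2 .
\]
Its $L^{2j}$ norm is therefore at most $(Cj^C\Lambda)^{|\beta|}$. The triangle inequality now gives $\langle\nabla^jQ,\Sigma^{\otimes j}\nabla^jQ\rangle\le(Cm^C\Lambda)^j$ for $1\le j\le m$. If $n\ge\eta^{-C'}\Lambda$ with $C'$ large, then $m\le n/2$, and Lemma~\ref{lem:hoeffding} yields
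\[
\Var(U_nQ)\le\sum_{j\ge1}(Cm^C\Lambda/n)^j\le\eta^2 .
\]

Finally, let $U$ be uniform on $[0,1]$. Apply this result, with $\eta^3$ in place of $\eta$, to the $\eta^{-1}$-Lipschitz functions $u\mapsto\P(u+\eta U\le y)$ for $|y|\le1/\eta$. It estimates the distribution function of $\phi+\eta U$ on this range with expected $L^1$ error $O(\eta)$. Outside the range, the values $0$ and $1$ incur error $O(\eta)$ by Chebyshev's inequality. Adding $\eta U$ moves $\nu$ by at most $\eta$ in $W_1$. Pass to a nearly closest probability law, and rescale $\eta$ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The pseudo-curves \eqref{eq:pseudo} are polynomials of degree at most $k+1$, so part (a) follows from Propositions~\ref{prop:models}(b) and~\ref{prop:poly}. For part (b), apply the lower bounds of Theorem~\ref{thm:minimax} to the subspace in Proposition~\ref{prop:models}(b). Their proof uses only (A1) and (A2), and evaluates the risk only at laws with $\|h\|_2\le4c_0$. These laws have $\theta_2\le1$ when $c_0$ is small.
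\end{proof}

\subsection{Non-Parametric Pairwise Interactions}

\begin{proof}[Proof of Theorem~\ref{thm:nonpar}]
\emph{Upper bound.} Divide $[0,1]$ into $J$ equal bins. Let $\Pi(u,v)$ be the projection kernel onto the centered piecewise polynomials of degree at most $\lfloor s\rfloor$. It satisfies $|\Pi|\lesssim J$ and $\int|\Pi(u,v)|\,du\lesssim1$. Let $\bar Y$ be $Y$ clipped at $C\sqrt{\log n}$, so that $\|Y-\bar Y\|_2\le1/n$. From an observation $(X,Y)$, form
\[
\xi(x):=\bar Y\,\Pi(X_a,x_a)\,S_x,\qquad S_x:=1+\frac12\sum_{b\ne a}\Pi(X_b,x_b).
\]
Let $\bar\phi$ be its mean. Without clipping, $\bar\phi$ would be the sum of the projections of the components of $\phi$. The approximation errors are orthogonal, so $\|\bar\phi-\phi\|_2\lesssim J^{-s}+1/n$. Uniformly in $x$ and $b$,
\[
\|S_x\|_2\lesssim\sqrt{dJ},\qquad\E[|S_x|\mid X_b]\lesssim J+\sqrt{dJ},\qquad|\bar\phi(x)|\lesssim J\sqrt d .
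\]
Fix $x'$ and $x_a$, and put $W:=\E[\bar Y\Pi(X_a,x_a)(\xi(x')-\bar\phi(x'))\mid X_{-a}]$. Then
\[
\Gamma(x,x')=\E W+\frac12\sum_{b\ne a}g_b(x_b),\qquad g_b(v):=\E[W\,\Pi(X_b,v)].
\]
We have $|W|\lesssim J(|S_{x'}|+\sqrt d)\log n$. With $\Lambda_0:=J(J+\sqrt{dJ})\log n$, it follows that $\|W\|_2\lesssim\Lambda_0$ and $\|g_b\|_\infty\lesssim\Lambda_0$. The $g_b$ are centered, and Bessel's inequality gives $\sum_b\|g_b\|_2^2\le\|W\|_2^2$. Bernstein's inequality for independent sums now gives \eqref{eq:kernel} with $\Lambda=C\Lambda_0$.

By Theorem~\ref{thm:general}(a), or trivially if $\Lambda>n$, the risk is at most $C(J^{-s}+\sqrt{\Lambda/n})$. Take $J=\lceil\rho_n^{-1/s}\rceil$.

\emph{Lower bound.} We follow the moment-matching method of \cite{LNS,CL}. Let $m:=\lceil6\log n\rceil$. By \cite[Lemma 1]{CL} and Bernstein's theorem on approximating $|t|$, there are laws $\pi_0,\pi_1$ on $[-1,1]$ whose first $m$ moments agree and whose first absolute moments differ by at least $c/m$. With $C_1$ large and $c_1$ small, put
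\[
J:=\lceil\max\{\rho_n^{-1/s},C_1m^2\}\rceil,\qquad\tau:=c_1J^{-s}/\sqrt{\log n}.
\]
Fix a smooth non-zero function $\beta$ that is supported in $(0,1)$, odd about $1/2$, and bounded by one. Let $\beta_i(u):=\beta(Ju-i+1)$. If the first term attains the maximum in $\rho_n$, take
\[
\mu_0(x)=\frac\tau{\sqrt{d-1}}\sum_{i\le J}t_i\,\beta_i(x_a)\sum_{b\ne a}\sum_{l\le J}z_{ibl}\,\beta_l(x_b),\qquad(M,R):=(J,(d-1)J).
\]
Otherwise, fix one $b\ne a$ and take
\[
\mu_0(x)=\tau\sum_{i,l\le J}t_{il}z_{il}\,\beta_i(x_a)\beta_l(x_b),\qquad(M,R):=(J^2,1).
\]
The $z$'s are independent uniform signs. The $t$'s are i.i.d.\ from $\pi_0$ under one prior and from $\pi_1$ under the other. In both cases the smoothness constraint holds, $M\lesssim n$, and $nJ^{-2s}\lesssim M\sqrt R$. The feature space splits into $M$ cells of equal probability. On each cell, $\mu_0$ is $\tau tR^{-1/2}$ times a randomly signed sum of $R$ orthogonal functions, each with conditional second moment $\lambda:=\|\beta\|_2^4\le1$.

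Let $Y\in\{\pm1\}$ have conditional mean $\mu_0(X)$ when $|\mu_0(X)|\le1$, and let $Y=\mu_0(X)$ otherwise. By Hoeffding's inequality, $\mu_0(X)$ is sub-Gaussian with parameter $\tau$ on each cell. So these laws belong to $\calP_s$. Moreover, on each cell the law of one observation is within $n^{-3}$, in total variation norm, of the signed measure with density $1+y\mu_0(x)$ with respect to uniform $x$ and a uniform sign $y$.

Condition on the cell of every observation. The data from different cells are then independent under either prior. With probability $1-o(1)$, every cell count $n'$ is at most $2n/M+C\log n$, and hence $\mathrm en'\tau^2/\sqrt R\le1/2$. Let $\mathcal L_t$ be the $n'$-fold signed density in a cell, averaged over the signs. Then
\[
\langle\mathcal L_t,\mathcal L_{t'}\rangle=\E_z\Big(1+\frac{\lambda\tau^2tt'}R\sum_{l\le R}z_l\Big)^{n'}=\sum_ja_j(tt')^j,\qquad0\le a_j\le\binom{n'}j\tau^{2j}(j/R)^{j/2}\le2^{-j}.
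\]
Since the first $m$ moments agree, $\|\int\mathcal L_t\,d(\pi_1-\pi_0)\|_2^2\le4\cdot2^{-m}$. Summing over cells, the two mixtures are at total variation distance at most $2M2^{-m/2}+O(n^{-2})+o(1)=o(1)$.

Flipping a sign amounts to a measure-preserving reflection within a bin. So $\theta_1$ does not depend on the signs, and it equals $c_*\tau$ times the average of the $M$ values $|t|$. Comparing second and fourth moments shows that $c_*\asymp1$. The prior means of $\theta_1$ differ by at least $c\tau/m$. Its prior standard deviations are at most $C\tau/\sqrt M\le C\tau/(m\sqrt{C_1})$. For large $C_1$, Chebyshev's inequality shows that an estimator with risk below $c'\tau/m$ would distinguish the two mixtures, which is impossible. Finally, $\tau/m\gtrsim\rho_n(\log n)^{-2s-3/2}$.
\end{proof}

\end{document}
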